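# Free Discontinuity Regression Without Moments

Claude

*Autonomous unpublished manuscript*

### Cauchy Errors Add an Entropy Term

**Abstract.** Free Discontinuity Regression (FDR) fits a surface and its jumps by solving a convexified Mumford–Shah problem on a grid. Its consistency theory assumes exponential moments. We ask what it estimates when the errors need not have a mean. We consider independent errors, $d\ge2$ regressors, surfaces and fitted levels in $[0,1]$, and a fit weight $\lambda$ of smaller order than the number of cells per axis. If the error tails are $O(1/x)$ and error averages converge in law, the grid program has a deterministic $\Gamma$-limit: the noiseless functional plus an explicit concave potential. For centered Cauchy errors of scale $\gamma$, this potential is $2\gamma/\pi$ times the binary entropy of the fitted value. It does not depend on the dimension, the weight of the jump penalty, or the number of observations per cell. As $\lambda\to\infty$, it can create jumps in smooth surfaces. For $\gamma\ge\pi/(8\log2)$, the estimate of any $f$ with $f\ne1/2$ almost everywhere converges to the indicator of $\{f>1/2\}$. Finally, for i.i.d. errors, the lifted solution is $L^1$-consistent for all surfaces and all admissible designs and tunings if and only if the errors obey the weak law of large numbers.

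**Keywords:** calibrations, $\Gamma$-convergence, heavy tails, homogenization, Mumford–Shah functional, nonparametric regression.

## 1 Introduction

An estimator that is allowed to jump has two ways of responding to an extreme observation. It can bend the surface toward the observation, or it can cut the observation out. Once the cut is paid for, the observation stops pulling on its neighbors. A free discontinuity method therefore treats heavy tails differently from a sample average, even though both minimize a squared loss.

We study this effect for *Free Discontinuity Regression* (FDR; Gunsilius and Van Dijcke, 2025). FDR averages outcomes over $N^d$ cells and solves a convex relaxation of the Mumford–Shah problem (Mumford and Shah, 1989; Alberti et al., 2003; Pock et al., 2009). Its consistency theorem assumes errors with a moment generating function. Outcomes formed as ratios, like those in the original application, can have tails of order $1/x$ if their denominators come close to zero. We make no claim about those data, but they suggest a question: what does FDR estimate when the errors have no mean?

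For Cauchy errors, the cell averages are as noisy as single observations. The estimator nevertheless has a deterministic limit problem. In it, the loss $(t-f(x))^2$ for fitting the value $t$ at $x$ is replaced by
$$
(t-f(x))^2+\frac{2\gamma}{\pi}H(t),\qquad H(t)=-t\log t-(1-t)\log(1-t).
$$

The intuition is as follows. The grid program has levels in $[0,1]$. If the surrounding fit is $t$, cutting out a positive outlier moves its fitted value by $1-t$, while cutting out a negative one moves it by $t$. Both cuts cost the same. Errors are thus discarded above $C/(1-t)$ and below $-C/t$, for a large constant $C$. The contribution of the remaining errors to the mean is about $(\gamma/\pi)\log\frac{t}{1-t}$. The constant cancels, and what remains is a multiple of $H'(t)$.

We prove three results, all for $d\ge2$, independent errors and $\lambda=o(N)$.

- Theorem 1 gives the $\Gamma$-limit when the tails are $O(1/x)$ and error averages converge in law. The extra term is an integral against the Lévy measure of their limit.
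- Theorem 2 derives the entropy term and the distortion it causes. If a jump is charged by the $q$-th power of its size, $0\le q\le1$, the entropy is multiplied by $1-q$. In this family only the total variation penalty escapes the bias.
- Theorem 3 shows that, for i.i.d. errors, the weak law of large numbers is necessary and sufficient for $L^1$-consistency across all admissible surfaces, designs and tunings.

These results connect several literatures. The closest statistical limit theorems are compared in Table 1. In both earlier theorems the noise disappears from the limit, up to a constant. For $d=1$, Boysen et al. (2009) study jump-penalized least squares with light tails, and Weinmann et al. (2015) obtain robustness by changing the loss. Han and Wellner (2019) give rates for least squares under finitely many moments, and Agiropoulos (2026) studies infinite variance in high-dimensional linear models. We know of no earlier identification of the limit of a multivariate Mumford–Shah estimator under errors without a mean.

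**Table 1: Limit theorems for multivariate Mumford–Shah regression**

| | Error tails | Dependence | Effect of noise on the limit |
|---|---|---|---|
| Caroccia et al. (2020, Cor. 2.7) | bounded | i.i.d. | additive constant |
| Gunsilius and Van Dijcke (2025, Thm. 2) | exponential moments | mixing | none |
| Theorem 3 | weak law of large numbers | i.i.d. | none |
| Theorems 1 and 2 | $O(1/x)$, convergent averages | independent | explicit concave potential |

The extra term is a "strange term" in the sense of Cioranescu and Murat (1982). The closest analytical work is Focardi and Gelli (2007), who show that periodic obstacles of critical size add a $1$-capacity term to the Mumford–Shah energy. Caffarelli and Mellet (2009) and Giunti et al. (2018) treat random holes for the Dirichlet energy. We borrow from this literature the use of capacitary profiles and the separation of isolated holes from clusters. That discontinuity and sparsity penalties induce robust losses is also a known idea (Black and Rangarajan, 1996; She and Owen, 2011). In our problem the estimator chooses its own holes, and the errors that it does not cut out act at the same order as those it does. Our lower bound handles both through a single random calibration.

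## 2 Free Discontinuity Regression

### 2.1 Regression framework

Let $d\ge2$ and $\mathcal X=(0,1)^d$. The observations follow
$$
Y=f(X)+\varepsilon,
$$
with errors independent of the regressors. We condition on the regressors throughout.

Divide $\mathcal X$ into equal cubes $Q_i$ with centers $x_i$, indexed by $i\in G=\{1,\dots,N\}^d$, each containing at least one observation. The average outcome in $Q_i$ is $y_i=f_i+\xi_i$, where $f_i$ and $\xi_i$ are the averages of $f(X)$ and $\varepsilon$. Let $\rho_i$ be the estimate of the design density $f_X$ on $Q_i$.

### 2.2 The convexified estimator

The levels are $T=\{0,1/S,\dots,1\}$. FDR solves a saddle point problem in a lifted function $v$ and a field $(p^x,p^t)$. Maximizing over $p^t$ forces $v_i$ to be nonincreasing, so its decrements form a probability vector $\mu_i$ on $T$. We call $\mu=(\mu_i)_{i\in G}$ a *state*, and write $\langle g,\mu_i\rangle=\sum_t g(t)\mu_i(t)$.

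Let $\nabla=(\partial_1,\dots,\partial_d)$ denote forward differences in $i$, set to zero across the boundary. For $\varphi:T\to\mathbb R^d$ and $q\in[0,1]$, put
$$
D\varphi(t)=S\big(\varphi(t)-\varphi(t-1/S)\big),\quad D\varphi(0)=0,\qquad
[\varphi]_q=\sup_{s\ne t}\frac{|\varphi(t)-\varphi(s)|}{|t-s|^q}.
$$
Substituting $p^x=D\varphi$ and summing by parts gives the objective
$$
E_N(\mu)=R_N(\mu)+\frac{\lambda}{N^d}\sum_i\rho_i\langle(t-y_i)^2,\mu_i\rangle,\qquad R_N=\frac1{N^d}\sum_i r_i,
\tag{1}
$$
$$
r_i(\mu)=\sup_{[\varphi]_q\le\nu}\Big\{N\langle\varphi,\nabla\mu_i\rangle-\frac{\langle|D\varphi|^2,\mu_i\rangle}{4\rho_i}\Big\}.
$$

For $q=0$ this is program (4) of Gunsilius and Van Dijcke (2025), normalized by cell volume and with the extreme levels placed at $0$ and $1$. The case $0<q<1$ lifts the jump penalty $\nu\int_{S_u}|u^+-u^-|^q$. The case $q=1$ lifts a Huber-smoothed total variation.

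**Definition 1.** Let $\hat\mu$ be any minimizer of (1). For $x\in Q_i$, the lifted solution is $\hat v(x,t)=\hat\mu_i((t,1])$. The estimate $\hat u(x)$ is its $0.5$-level, that is, a median of $\hat\mu_i$.

The population problem is posed on the space $\mathcal Y$ of measurable families $(\mu_x)_{x\in\mathcal X}$ of probability measures on $[0,1]$. We give $\mathcal Y$ the weak topology of the measures $\mu_x(dt)\,dx$, which is compact and metrizable. States are regarded as piecewise constant elements of $\mathcal Y$.

Let $\mathcal K$ consist of the smooth $\varphi:\mathcal X\times[0,1]\to\mathbb R^d$ that have compact support in $x$ and satisfy $\sup_x[\varphi(x,\cdot)]_q<\nu$. The convexified penalty is
$$
R(\mu)=\sup_{\varphi\in\mathcal K}I(\varphi,\mu),\qquad
I(\varphi,\mu)=-\int_{\mathcal X}\Big\langle\operatorname{div}_x\varphi+\frac{|\partial_t\varphi|^2}{4f_X(x)},\mu_x\Big\rangle dx .
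$$

## 3 Statistical Properties

We first identify the limit for general errors. We then specialize to Cauchy tails and characterize consistency. The proofs are in the Appendix.

### 3.1 The limit functional

**Assumption 1.**

(i) The function $f:\mathcal X\to[0,1]$ is measurable, and $f_X$ is continuous and positive on $\overline{\mathcal X}$.

(ii) We have $f_i\in[0,1]$ and $\rho_i\in[1/C,C]$. The corresponding step functions converge in $L^1$ to $f$ and $f_X$.

(iii) The parameters $\nu>0$ and $q\in[0,1]$ are fixed. As $N\to\infty$, we have $S\to\infty$, $\lambda\to\lambda_\infty\in(0,\infty]$ and $\tau:=N/\lambda\to\infty$.

**Assumption 2.** For each $N$, the $\xi_i$ are independent. Moreover:

(i) $P(|\xi_i|>x)\le C/x$ for all $x>0$, $i$ and $N$.

(ii) There is a random variable $Z$ such that, for every choice of cells $i=i(N)$, the average of $\lfloor\tau\rfloor$ independent copies of $\xi_i$ converges in law to $Z$.

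The condition $\lambda=o(N)$ is the one imposed by Gunsilius and Van Dijcke. The quantity $\tau$ is the order of magnitude at which an error becomes worth cutting out. If the errors are i.i.d. and their sample mean converges in law to $Z$, then Assumption 2 holds for any numbers of observations per cell (Lemma 3).

Under Assumption 2, $Z$ is infinitely divisible with no Gaussian part. We write
$$
\log Ee^{\mathrm iuZ}=\mathrm iub+\int\big(e^{\mathrm iuy}-1-\mathrm iuy1_{|y|\le1}\big)\Pi(dy).
$$
The cost of cutting out one cell is governed by the lattice capacity
$$
\kappa=\inf\Big\{\sum_{k\in\mathbb Z^d}|\nabla w(k)|:\ w\text{ finitely supported},\ w(0)=1\Big\}\in[2,d+\sqrt d].
$$
Let $s_y(t)=1-t$ for $y>0$ and $s_y(t)=t$ for $y\le0$. This is the distance from $t$ to the end of the range toward which an error $y$ pulls. With $c_x=\kappa\nu/f_X(x)$ and $0^0=1$, define
$$
\Phi(x,t)=-2bt+\int\Big[\min\{2|y|s_y(t),\,c_xs_y(t)^q\}-\min\{2y^+,c_x\}+2ty1_{|y|\le1}\Big]\Pi(dy).
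\tag{2}
$$
The integrand is bounded and vanishes near $y=0$. The function $\Phi$ is continuous, and it is concave in $t$.

We say that $\Gamma$-convergence holds *in probability* if every subsequence has a further subsequence along which it holds almost surely. We set $E_N=+\infty$ outside the set of states.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are random constants $c_N$ such that $(E_N-c_N)/\lambda$ $\Gamma$-converges on $\mathcal Y$, in probability, to*
$$
F(\mu)=\frac{R(\mu)}{\lambda_\infty}+\int_{\mathcal X}\big\langle(t-f(x))^2+\Phi(x,t),\mu_x\big\rangle f_X(x)\,dx,
$$
*where the first term is omitted if $\lambda_\infty=\infty$. The distance from $\hat\mu$ to the set of minimizers of $F$ tends to zero in probability. If the only minimizer is $\mu_x=\delta_{u(x)}$, then $\hat v\to1_{t<u(x)}$ and $\hat u\to u$ in $L^1$, in probability.*

The limit is deterministic even when $Z$ is not. The theorem does not require the convex relaxation to be tight.

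### 3.2 Cauchy errors and false discontinuities

For $\beta>0$ we define a map $\Theta_\beta$ on $[0,1]$. If $\beta\ge1/(4\log2)$, let $\Theta_\beta(z)=1_{z>1/2}$. Otherwise, let $t_\beta$ be the unique solution in $(0,1/2)$ of $t^2=-\beta\log(1-t)$, and put
$$
z_\beta=t_\beta+\frac\beta2\log\frac{1-t_\beta}{t_\beta}\in(0,1/2).
$$
Set $\Theta_\beta=0$ on $[0,z_\beta]$ and $\Theta_\beta=1$ on $[1-z_\beta,1]$. In between, let $\Theta_\beta(z)$ be the unique $t\in(t_\beta,1-t_\beta)$ with
$$
t+\frac\beta2\log\frac{1-t}{t}=z.
\tag{3}
$$

**Theorem 2.** *Let Assumption 1 hold. Let the errors be i.i.d., with sample mean converging in law to a centered Cauchy variable of scale $\gamma>0$. Put $\beta=2(1-q)\gamma/\pi$.*

*(i) Theorem 1 holds with $\Phi(x,t)=\beta H(t)$.*

*(ii) Let $\lambda_\infty=\infty$. If $q=1$, then $\hat u\to f$. If $q<1$ and $f(x)$ is a continuity point of $\Theta_\beta$ for almost every $x$, then $\hat u\to\Theta_\beta(f)$. Both limits are in $L^1$, in probability.*

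*(iii) If the $y_i$ are first clipped to $[-\tau',\tau']$, where $\tau'\to\infty$ and $\tau'=o(\tau)$, then Theorem 1 holds with $\Phi=0$.*

Consider FDR itself, so that $q=0$, and let $\lambda_\infty=\infty$. For $\gamma\ge\pi/(8\log2)\approx0.567$, the linear surface $f(x)=x^1$ is estimated as a unit step.

Smaller scales also distort the estimate. For $\gamma=0.1$, the limit has false jumps of size about $0.066$ where $f$ crosses $0.150$ and $0.850$. By (3), true jumps with both traces in $(z_\beta,1-z_\beta)$ are inflated by a factor of at least $1/(1-2\beta)$, which is about $1.146$ here.

Widening the range of levels to a fixed length $w$ amounts, after rescaling, to replacing $\gamma$ by $\gamma/w$. This reduces the entropy term but does not remove it. Part (iii) removes it without knowledge of $\gamma$.

Only the error law at scale $\tau$ matters. With one observation per cell, Cauchy errors clipped symmetrically at a level much larger than $\tau$ satisfy Assumption 2 with the same $Z$. They produce the same entropy term, although they are bounded and have mean zero for every $N$.

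### 3.3 A necessary and sufficient condition for consistency

**Theorem 3.** *Let $q=0$, and let the errors be i.i.d. with an arbitrary fixed law. The following are equivalent.*

*(a) The sample mean of the errors tends to zero in probability.*

*(b) We have $\hat v\to1_{t<f(x)}$ in $L^1$, in probability, for every surface, design, $\nu$ and tuning sequence satisfying Assumption 1 with $\lambda_\infty=\infty$.*

*Under (a), Theorem 1 holds with $\Phi=0$ for every $\lambda_\infty\in(0,\infty]$.*

Condition (a) is equivalent to $xP(|\varepsilon|>x)\to0$ together with $E[\varepsilon;|\varepsilon|\le x]\to0$ (Feller, 1971, §VII.7). It is weaker than having mean zero, and one observation per cell suffices.

The proof also covers heavier tails. Suppose Assumption 1 holds with $q=0$, $\rho_i=1$ and one observation per cell, and let the errors be stable with index $\alpha<1$. Then the mass of $\hat\mu$ concentrates at the levels $0$ and $1$, whatever $f$ is.

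**Remark 1.** Condition (a) does not give uniform consistency. Take one observation per cell and $P(|\varepsilon|>x)\ge cx^{-\alpha}$ for large $x$, with $\alpha<d$. With probability tending to one, any given nonempty open set then contains a cell where $\hat u$ is arbitrarily close to $0$ or $1$ (Appendix F).

## 4 Conclusion

The jump penalty lets FDR discard extreme observations. For independent errors in dimension $d\ge2$, this yields a deterministic limit even for Cauchy noise. The rule for discarding depends on the fitted value, however, and at Cauchy tails that dependence survives as an entropy term. The estimator can then report discontinuities that the regression surface does not have. Clipping the cell averages at an intermediate level removes this bias. We have not treated rates of convergence, dependent errors, or $d=1$.

## Appendix

### A Notation and preliminaries

Write $\|k\|$ for the maximum norm on $\mathbb Z^d$. Adding a constant to $\varphi$ does not affect $r_i$, so we may take $\varphi(0)=0$ and $|\varphi|\le\nu$ in its definition. Hence
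$$
0\le r_i(\mu)\le N\nu\sum_l\|\partial_l\mu_i\|_1\le2d\nu N.
\tag{4}
$$

Put $a_i=2\rho_i\xi_i/\tau$ and $\ell_a(t)=|a|s_a(t)=a^+-at$. Up to a constant that does not depend on $\mu$,
$$
E_N(\mu)=J_N(\mu)+\frac\lambda{N^d}\sum_i\rho_i\langle(t-f_i)^2,\mu_i\rangle,\qquad
J_N(\mu)=R_N(\mu)+N^{1-d}\sum_i\langle\ell_{a_i},\mu_i\rangle .
\tag{5}
$$

About the errors, Appendices B and C use only that the $a_i$ are independent and that, for some $p=p_N$,
$$
P(|a_i|>x)\le p/x\quad(0<x\le1),\qquad p\to0,\qquad\liminf Np>0.
\tag{6}
$$
For each fixed $B$, this gives
$$
E(|a_i|\wedge B)\le Cp\log(1/p),\qquad E(|a_i|\wedge B)^2\le Cp.
\tag{7}
$$

Define
$$
h_a^{c,B}(t)=\min\{(|a|\wedge B)s_a(t),\ c\,s_a(t)^q\},\qquad W_i^{c,B}=N\,Eh_{a_i}^{c,B}.
$$
We omit the superscripts when $c=\kappa\nu$ and $B=\infty$. As a function of $s_a(t)$, $h_a^{c,B}$ is concave, nondecreasing and zero at zero, so it is subadditive. Its supremum, Lipschitz constant and $q$-seminorm are therefore at most $|a|\wedge B$. Also $[h_a^{c,B}]_q\le c$ and $0\le h_a^{c,B}\le\ell_a$.

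On $\mathbb Z^d$, let $\operatorname{div}z=\sum_l\partial_l^-z^l$, where $\partial^-_l$ is the backward difference. Then $\sum z\cdot\nabla w=-\sum w\operatorname{div}z$ whenever $z$ or $w$ is finitely supported.

A function $g$ with zero sum on a box of side $n$ is the divergence of a field supported in the box and bounded by $Cn\sup|g|$. To see this, subtract line averages and take partial sums, one coordinate at a time.

Let $\theta_m$ be the uniform probability on $\{\|k\|<2^m\}$. Choose $K_m$ supported in $\{\|k\|<2^{m+1}\}$ with $\operatorname{div}K_m=\theta_m-\theta_{m+1}$ and $|K_m|\le C2^{m(1-d)}$. For $M$ a power of two, put $K=\sum_{m\ge0}K_m$ and $K^M=\sum_{2^m<M}K_m$. Since $d\ge2$,
$$
\operatorname{div}K=\delta_0,\qquad\operatorname{div}K^M=\delta_0-\theta,\qquad
|K(k)|+|K^M(k)|\le C(1+\|k\|)^{1-d},
\tag{8}
$$
where $\theta$ is uniform on $\{\|k\|<M\}$. Moreover, $K^M\to K$ uniformly.

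**Lemma 1.** *Let $\eta>0$.*

*(a) There is a finitely supported field $\sigma$ with $\operatorname{div}\sigma=0$ and $\sup|K+\sigma|\le1/\kappa+\eta$.*

*(b) For each finite $\Lambda\subset\mathbb Z^d$, there is a matrix field $A$ of operator norm at most $1+\eta$ that vanishes on $\Lambda$, equals $\mathrm{Id}$ outside a finite set, and satisfies $\operatorname{div}(Ae)=0$ for every $e\in\mathbb R^d$.*

*Proof.* (a) Apply the Hahn–Banach theorem in $c_0(\mathbb Z^d;\mathbb R^d)$. The distance from $K$ to the finitely supported divergence-free fields equals $\sup\sum K\cdot g$, taken over the $g$ that annihilate those fields and satisfy $\sum|g|\le1$.

Such a $g$ has zero circulation around every unit square, so $g=\nabla w$. Any two points outside a box can be joined by a simple path outside it, because $d\ge2$. Since $g$ is summable, $w$ has a limit at infinity, which we take to be zero.

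The function $w^\delta=\operatorname{sign}(w)(|w|-\delta)^+$ is finitely supported, and $|\partial_lw^\delta|\le|\partial_lw|$. Hence $|w^\delta(0)|\le1/\kappa$. By dominated convergence,
$$
\sum K\cdot g=\lim_{\delta\downarrow0}\sum K\cdot\nabla w^\delta=-\lim_{\delta\downarrow0}w^\delta(0)\le1/\kappa .
$$

(b) Take a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes on a large ball around $\Lambda$, equals one outside a bounded set, and satisfies $|x||\nabla\chi(x)|\le\eta'$. A slowly varying function of $\log|x|$ will do. Define
$$
(A(k)e)^j=\frac1{d-1}\sum_l\partial_l^-\big[\chi(k)(e^jk^l-e^lk^j)\big].
$$
The bracket is antisymmetric in $(j,l)$, so the divergence vanishes. The product rule gives $A(k)=\chi(k)\mathrm{Id}+O(\eta')$, with no error where $\chi$ is locally constant. Take $\eta'$ small. ∎

### B The lower bound

Let $M$ be the power of two in $[p^{-3/4},2p^{-3/4})$. By (6), $M=O(N^{3/4})$. Let $G^\circ$ consist of the cells with all coordinates in $[M,N-M]$. For a state $\mu$, define a locally averaged state by
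$$
\bar\mu_i=\sum_j\theta(j-i)\mu_j\quad(i\in G^\circ),\qquad\bar\mu_i=\mu_i\quad(i\notin G^\circ).
$$
Since $M=o(N)$, this averaging does not change limits in $\mathcal Y$. For $\varphi\in\mathcal K$, write $\varphi_j=\varphi(x_j,\cdot)$ and
$$
I_N(\varphi,\mu)=\frac1{N^d}\sum_j\Big[N\langle\varphi_j,\nabla\mu_j\rangle-\frac{\langle|D\varphi_j|^2,\mu_j\rangle}{4\rho_j}\Big].
$$

**Proposition 1.** *Assume (6). Fix $\varphi\in\mathcal K$, $0<c<\kappa\nu$ and $0<B<\infty$. There are random variables $e_N\ge0$ with $Ee_N=o(Np)$ such that, simultaneously for all states,*
$$
J_N(\mu)\ge I_N(\varphi,\mu)+\frac1{N^d}\sum_i\langle W_i^{c,B},\bar\mu_i\rangle-e_N .
$$

*Proof.* **Step 1: the calibration.** Let $\omega=\sup_x[\varphi(x,\cdot)]_q<\nu$. Choose $\eta\in(0,1)$ with
$$
c(1/\kappa+\eta)+2\eta\le\nu,\qquad(1+\eta)\omega+3\eta\le\nu .
\tag{9}
$$
Take $\sigma$ from Lemma 1(a), and put $z=K+\sigma$. Take $A$ from Lemma 1(b) for the finite set $\Lambda=\{c|z|>\eta\}$.

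By (8), we can choose $\delta\in(0,1)$ and $L$, independently of $M$, so that $\delta|K^M|\le\eta/10$ everywhere and $B|K^M(k)|\le\eta/10$ for $\|k\|>L$. Enlarge $L$ so that $\sigma$ and $A-\mathrm{Id}$ vanish for $\|k\|>L$. We take $N$ large enough that $M>L$.

Write $h_i=h_{a_i}^{c,B}$. Call $i\in G^\circ$ an *outlier* if $|a_i|>\delta$. Define
$$
\psi_j=\varphi_j+\sum_{i\in G^\circ}K^M(j-i)h_i+\sum_{i\text{ outlier}}\Big[\sigma(j-i)h_i+(A(j-i)-\mathrm{Id})\varphi_i\Big].
$$
The first sum spreads each $h_i$ over a box of radius $M$. The second makes this flow nearly optimal close to each outlier and diverts $\varphi$ around it. The second sum is divergence free, and neither sum crosses the boundary of $G$. Summation by parts gives
$$
\sum_j\langle\psi_j-\varphi_j,\nabla\mu_j\rangle=\sum_{i\in G^\circ}\langle h_i,\bar\mu_i-\mu_i\rangle .
\tag{10}
$$

**Step 2: most cells are good.** Let $n_j$ be the number of outliers within distance $L$ of $j$. Let $U_j$ be the sum of $|K^M(j-i)|(|a_i|\wedge B)$ over all other $i\in G^\circ$. The supremum and the Lipschitz constant of $\psi_j-\varphi_j$ are at most $U_j+Cn_j$, and $n_j\le(2L+1)^d$.

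The variable $U_j$ is a sum of independent terms with values in $[0,\eta/10]$. By (7) and (8),
$$
EU_j\le CMp\log(1/p)\le Cp^{1/5}.
$$
For large $N$, Chernoff's bound gives $P(U_j>x)\le(e\,EU_j/x)^{10x/\eta}$ for all $x\ge\eta$. Also $P(n_j\ge2)\le Cp^2$. Call $j$ *good* if $U_j\le\eta$ and $n_j\le1$, and *bad* otherwise. Integrating the tail bound yields
$$
E\big[(1+U_j)1_{j\text{ bad}}\big]\le Cp^2.
\tag{11}
$$

**Step 3: the field is admissible at good cells.** Let $j$ be good. If $n_j=0$, then $[\psi_j]_q\le\omega+\eta\le\nu$. If $n_j=1$, let $i$ be the nearby outlier and put $k=j-i$. Then
$$
\psi_j=A(k)\varphi_i+z(k)h_i+\big\{\varphi_j-\varphi_i+(K^M-K)(k)h_i\big\}+\psi_j',
$$
where $[\psi'_j]_q\le U_j\le\eta$. For large $N$, the term in braces also has seminorm at most $\eta$.

If $k\in\Lambda$, then $A(k)=0$, and the first inequality in (9) gives $[\psi_j]_q\le\nu$. If $k\notin\Lambda$, then $[z(k)h_i]_q\le\eta$, and the second inequality gives the same conclusion.

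We can therefore test $r_j$ with $\psi_j$ at good cells. At bad cells we use $r_j\ge0$. For every $j$, this gives
$$
r_j(\mu)\ge N\langle\psi_j,\nabla\mu_j\rangle-\frac{\langle|D\varphi_j|^2,\mu_j\rangle}{4\rho_j}-C(U_j+n_j)-CN(1+U_j)1_{j\text{ bad}} .
$$
By (11), the two error terms have expectation $O(p^{1/5}+Np^2)=o(Np)$. Average over $j$, and use (10) together with $\ell_{a_i}\ge h_i\ge0$. Up to these errors,
$$
J_N(\mu)\ge I_N(\varphi,\mu)+N^{1-d}\sum_{i\in G^\circ}\langle h_i,\bar\mu_i\rangle .
$$

**Step 4: averaging.** Replacing $h_i$ by $Eh_i$ changes the last term by at most $N^{1-d}\sum_j\sup_t|V_j(t)|$, where
$$
V_j=\sum_{i\in G^\circ}\theta(j-i)(h_i-Eh_i).
$$
By independence, (7) and $d\ge2$,
$$
E\sup_t|V_j|^2\le2E|V_j(0)|^2+2\int_0^1E|V_j'(t)|^2dt\le CM^{-d}p\le Cp^{5/2}.
$$
The expected error is thus $O(Np^{5/4})=o(Np)$. Finally, adding the terms with $i\notin G^\circ$ costs at most $C(M/N)Np\log(1/p)=o(Np)$. None of the error bounds depends on $\mu$. ∎

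### C The upper bound

**Proposition 2.** *Assume (6). Let $\mu=\mu^N$ be deterministic states with $\|\partial_l\mu_i\|_1\le C/N$. There are random states $\tilde\mu$, differing from $\mu$ in $o_P(N^d)$ cells, such that*
$$
J_N(\tilde\mu)\le R_N(\mu)+\frac1{N^d}\sum_i\langle W_i,\mu_i\rangle+o_P(Np).
$$

*Proof.* Fix $\eta>0$. Choose $L$ and $w$ supported in $\{\|k\|<L\}$ with $w(0)=1$ and $\sum|\nabla w|\le\kappa+\eta$. By truncation, we may assume $0\le w\le1$.

Call $i$ *large* if $|a_i|>\kappa\nu$. This has probability at most $Cp$. At all other cells, $\ell_{a_i}=h_{a_i}$. Call a large cell *isolated* if the box of radius $2L+2$ around it lies in $G$ and contains no other large cell.

Let $i$ be isolated, and write $s=s_{a_i}$. Let $m_i:T\to T$ send the levels in $T_i=\{|a_i|s>\kappa\nu s^q\}$ to the endpoint where $s=0$, and fix all other levels. Near $i$, put
$$
\tilde\mu_j=\mu_j+w(j-i)\big((m_i)_\#\mu_j-\mu_j\big).
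$$
For $\|j-i\|\le L$,
$$
\partial_l\tilde\mu_j=\partial_lw(j-i)\big((m_i)_\#\mu_i-\mu_i\big)+O_\eta(1/N)\quad\text{in }\ell^1 .
$$
Dropping the quadratic term in $r_j$ and using $[\varphi]_q\le\nu$, we obtain
$$
r_j(\tilde\mu)\le N\nu|\nabla w(j-i)|\,\langle s^q1_{T_i},\mu_i\rangle+C_\eta .
$$
Since $\tilde\mu_i=(m_i)_\#\mu_i$, it follows that
$$
\sum_{\|j-i\|\le L}r_j(\tilde\mu)+N\langle\ell_{a_i},\tilde\mu_i\rangle\le N\langle h_{a_i},\mu_i\rangle+N\nu\eta+C_\eta .
$$
At any other modified cell $j$ near $i$, the noise term grows by at most $N(|a_j|\wedge\kappa\nu)$. By independence and (7),
$$
E[1_{i\text{ large}}(|a_j|\wedge\kappa\nu)]\le Cp^2\log(1/p).
$$

At a large cell that is not isolated, put all the mass at the endpoint where $s_{a_i}=0$. By (4), this costs at most $CN$. The expected fraction of such cells is at most $C_\eta(p^2+p/N)$. Leave all remaining cells unchanged.

The expected fraction of modified cells is $O_\eta(p)$. Altogether,
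$$
J_N(\tilde\mu)\le R_N(\mu)+N^{1-d}\sum_i\langle h_{a_i},\mu_i\rangle+e_N',
$$
where $e_N'\ge0$ and $Ee_N'\le C\eta Np+o(Np)$, with $C$ independent of $\eta$. The middle term has variance at most $CN^{2-d}p=o((Np)^2)$, so we may replace it by its mean. Letting $\eta\to0$ slowly with $N$ completes the proof. ∎

### D Proof of Theorem 1

Call $\mu\in\mathcal Y$ *smooth* if $\mu_x(dt)=m(x,t)\,dt$, with $m$ smooth and positive on $\overline{\mathcal X}\times[0,1]$.

**Lemma 2.** *Every $\mu\in\mathcal Y$ is a limit of smooth $\mu^\eta$ with $\limsup R(\mu^\eta)\le R(\mu)$. Every smooth $\mu$ is a limit of states $\mu^N$ with $\|\partial_l\mu_i^N\|_1\le C/N$ and $\limsup R_N(\mu^N)\le R(\mu)$.*

*Proof.* Put $\alpha=1-2\eta$. Fix a shift $(u,u')\in(\eta/2,3\eta/2)^{d+1}$, and write $x'=\alpha x+u$. Let $\mu'_x$ be the image of $\mu_{x'}$ under $t\mapsto\alpha t+u'$.

For $\varphi\in\mathcal K$, the field $\tilde\varphi(x',t)=\varphi(x,\alpha t+u')$, extended by zero, belongs to $\mathcal K$. Let $\zeta=\min\{1,\inf_{x,u}f_X(x')/f_X(x)\}$, which tends to one as $\eta\to0$. A change of variables gives
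$$
I(\varphi,\mu')\le\alpha^{1-d}\zeta^{-1}I(\zeta\tilde\varphi,\mu)\le\alpha^{1-d}\zeta^{-1}R(\mu).
$$
Average $\mu'$ over the shifts with a smooth, compactly supported density. Then mix it with the uniform law on $[0,1]$, giving the latter weight $\eta$. The result $\mu^\eta$ is smooth and tends to $\mu$. The first claim follows because $R$ is convex and vanishes at the uniform law.

For smooth $\mu$, take $\mu_i^N(t)$ proportional to $m(x_i,t)$. Then
$$
S\mu_i^N(t)=m(x_i,t)+o(1),\qquad NS\,\partial_l\mu_i^N(t)=\partial_{x^l}m(x_i,t)+o(1),
$$
uniformly, except for differences set to zero at the boundary. In particular $r_i\le C$ by (4), so boundary cells are negligible. Define
$$
r(x)=\sup\Big\{\int_0^1\Big(\varphi\cdot\nabla_xm-\frac{|\varphi'|^2m}{4f_X(x)}\Big)dt:\ \varphi\in H^1,\ \varphi(0)=0,\ [\varphi]_q\le\nu\Big\}.
$$
Because $m$ is bounded below, only fields with $\int|\varphi'|^2\le C$ matter here. Hence $r$ is continuous. For the same reason, only fields with $S^{-1}\sum|D\varphi|^2\le C$ matter in $r_i$.

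The linear interpolant of a discrete field is $t\mapsto E\varphi(\lfloor St+U\rfloor/S)$, with $U$ uniform on $[0,1)$. By Jensen's inequality, interpolation does not increase $[\varphi]_q$. The relevant interpolants are bounded in $H^1$, so comparing sums with integrals gives, uniformly over interior cells,
$$
r_i(\mu^N)\le r(x_i)+C|\rho_i-f_X(x_i)|+o(1).
$$
Thus $\limsup R_N(\mu^N)\le\int r$.

It remains to show $\int r\le R(\mu)$. By extending, mollifying and scaling, we may restrict the supremum defining $r$ to smooth fields with $[\varphi]_q<\nu$. Partition $\mathcal X$ into small cubes. On each cube, take a field that is nearly optimal at the center and multiply it by a cutoff in $x$ with values in $[0,1]$. The sum belongs to $\mathcal K$. Integrate by parts in $I$, let the cutoffs increase to one, and refine the partition. ∎

We use the classical convergence criterion for i.i.d. triangular arrays (Kallenberg, 2002, Corollary 15.16) in the following form. Under Assumption 2, for every bounded continuous $g$ that is linear near zero,
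$$
\tau Eg(\xi_i/\tau)\to g'(0)b+\int\big(g(y)-g'(0)y1_{|y|\le1}\big)\Pi(dy).
\tag{12}
$$
The convergence is uniform in $i$, since the sequence $i(N)$ is arbitrary. The same criterion shows that $Z$ has no Gaussian part, because $\tau E[(\xi_i/\tau)^2;|\xi_i|\le\delta\tau]\le C\delta$.

*Proof of Theorem 1.* Condition (6) holds with $p=C/\tau$, and its tail bound holds for all $x>0$. In particular $Np=C\lambda$. By (5), we can choose $c_N$ so that $F_N=(E_N-c_N)/\lambda$ satisfies
$$
F_N(\mu)=\frac1\lambda\Big(J_N(\mu)-\frac1{N^d}\sum_iW_i(0)\Big)+\frac1{N^d}\sum_i\rho_i\langle(t-f_i)^2,\mu_i\rangle .
$$

**The potential.** Let $g_{\rho,t}(y)=h_{2\rho y}(t)-h_{2\rho y}(0)$, so that
$$
\lambda^{-1}(W_i(t)-W_i(0))=\tau Eg_{\rho_i,t}(\xi_i/\tau).
$$
For $\rho\in[1/C,C]$ and $t\in[0,1]$, these functions are uniformly bounded and uniformly Lipschitz. They equal $-2\rho ty$ on a common neighborhood of zero. Outside that neighborhood, the measures $\tau P(\xi_i/\tau\in\cdot)$ are bounded and tight. Hence (12) holds uniformly over this family.

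The limit is continuous in $(\rho,t)$ and equals $f_X(x)\Phi(x,t)$ at $\rho=f_X(x)$. Therefore
$$
\sum_i\int_{Q_i}\sup_t\big|\lambda^{-1}(W_i(t)-W_i(0))-f_X(x)\Phi(x,t)\big|\,dx\to0.
\tag{13}
$$
For $c<\kappa\nu\le B$, splitting according to the size of $|a_i|$ also gives
$$
0\le W_i-W_i^{c,B}\le Np\Big(\frac{\kappa\nu-c}{c}+\frac{\kappa\nu}{B}\Big).
\tag{14}
$$

**Choice of subsequence.** Fix a countable $C^1$-dense subset of $\mathcal K$ that contains $0$, and a sequence of pairs $(c,B)\to(\kappa\nu,\infty)$. Fix also a countable family of smooth measures such that the pairs $(\mu,F(\mu))$ are dense among those of all smooth measures. Any subsequence has a further subsequence along which, almost surely, all the corresponding errors in Propositions 1 and 2 are $o(\lambda)$ and the fractions of modified cells tend to zero. We work along it.

Integrals of bounded functions that are measurable in $x$ and continuous in $t$ are continuous on $\mathcal Y$. The last term of $F_N$ therefore converges along every convergent sequence of states.

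**Liminf inequality.** Let $\mu^N\to\mu$. Then $\bar\mu^N\to\mu$, and summation by parts gives $\liminf I_N(\varphi,\mu^N)\ge I(\varphi,\mu)$. Apply Proposition 1, (13) and (14). Let $c\uparrow\kappa\nu$ and $B\to\infty$. Then take the supremum over $\varphi$, or use $\varphi=0$ if $\lambda_\infty=\infty$. This proves $\liminf F_N(\mu^N)\ge F(\mu)$.

**Limsup inequality.** For $\mu$ in the countable smooth family, apply Proposition 2 to the states of Lemma 2. Their penalties $R_N$ are bounded by (4). Using (13), we obtain $\tilde\mu^N\to\mu$ with $\limsup F_N(\tilde\mu^N)\le F(\mu)$. The upper $\Gamma$-limit is lower semicontinuous, so the first part of Lemma 2 extends the bound to all of $\mathcal Y$.

**Minimizers.** Since $\mathcal Y$ is compact, minimizers of $F_N$ approach the set of minimizers of $F$. If $\hat\mu\to\delta_u$, then
$$
\|\hat v-1_{t<u}\|_{L^1}=\int\langle|t-u(x)|,\hat\mu_x\rangle\,dx\to0.
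$$
Any median satisfies $|\hat u(x)-u(x)|\le2\langle|t-u(x)|,\hat\mu_x\rangle$, which gives the last claim. ∎

### E Proof of Theorem 2

**Lemma 3.** *If the errors are i.i.d. and their sample mean converges in law to $Z$, then Assumption 2 holds for any positive numbers of observations per cell.*

*Proof.* Let $\xi$ be the mean of $m$ errors. The mean of $n$ copies of $\xi$ is the mean of $nm$ errors. This proves Assumption 2(ii) and shows that these means are tight, uniformly in $n$ and $m$.

Let $\xi^s_1,\dots,\xi^s_n$ be independent symmetrized copies of $\xi$. By tightness, there is a $C$ with $P(|\sum_l\xi_l^s|>Cn)\le1/4$ for all $n$ and $m$. Lévy's inequality gives $P(\max_l|\xi_l^s|>Cn)\le1/2$, and hence $nP(|\xi_1^s|>Cn)\le\log2$. The medians of $\xi$ are bounded uniformly in $m$, and
$$
P(|\xi-\operatorname{med}\xi|>x)\le2P(|\xi_1^s|>x).
$$
This proves Assumption 2(i). ∎

*Proof of Theorem 2(i).* The Cauchy law has $b=0$ and $\Pi(dy)=\gamma\,dy/(\pi y^2)$. For $0<s\le1$, split the following integral at $y=c_xs^{q-1}/2$:
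$$
\iota(s):=\int_0^\infty\big[\min\{2ys,c_xs^q\}-2ys1_{y\le1}\big]\frac{dy}{y^2}
=2s\Big(1+\log\frac{c_x}2\Big)-2(1-q)s\log s .
$$
Also $\iota(0)=0$. In (2), the positive $y$ contribute $(\gamma/\pi)(\iota(1-t)-\iota(1))$, and the negative $y$ contribute $(\gamma/\pi)\iota(t)$. The linear terms cancel, leaving
$$
\Phi(x,t)=\frac{2(1-q)\gamma}{\pi}H(t).
$$

*Proof of (ii).* When $\lambda_\infty=\infty$, the functional $F$ is minimized pointwise. The case $\beta=0$ is immediate. For $\beta>0$, we must show that $\Theta_\beta(z)$ is the unique minimizer of $(t-z)^2+\beta H(t)$ whenever $z$ is a continuity point of $\Theta_\beta$.

Put $g(t)=\beta H(t)-t(1-t)$. Up to a constant, the objective is
$$
P_z(t)=g(t)+(1-2z)t.
$$
By symmetry we may take $z\le1/2$. If $z<1/2$, reflecting $t$ to $1-t$ shows that all minimizers lie in $[0,1/2]$. A computation gives
$$
\Big(\frac{g(t)}t\Big)'=\frac{t^2+\beta\log(1-t)}{t^2}.
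$$
On $(0,1/2]$, the function $t^2/(-\log(1-t))$ increases strictly from $0$ to $1/(4\log2)$. Indeed, its logarithmic derivative is positive because $-(1-t)\log(1-t)>t/2$ there.

Suppose $\beta\ge1/(4\log2)$. Then $g(t)/t$ decreases on $(0,1/2]$ to $2g(1/2)\ge0$. So $0$ is the unique minimizer for every $z<1/2$.

Suppose instead that $\beta<1/(4\log2)$. Then $g(t)/t$ attains its minimum over $(0,1/2]$ at $t_\beta$. The minimum value is $g'(t_\beta)=2z_\beta-1$, which is negative because $g(1/2)<0$. Thus
$$
P_z(t)\ge2(z_\beta-z)t\quad\text{on }[0,1/2],
$$
with equality at $0$ and $t_\beta$. For $z<z_\beta$, the unique minimizer is $0$. For $z_\beta<z\le1/2$, every minimizer lies in $[t_\beta,1-t_\beta]$.

Since $g(t)-tg'(t_\beta)$ has an interior minimum at $t_\beta$, we have $g''(t_\beta)\ge0$. The function $g''=2-\beta/(t(1-t))$ is then positive on $(t_\beta,1-t_\beta)$. As $g'(t_\beta)<2z-1\le0=g'(1/2)$, the minimizer is the unique solution there of $g'(t)=2z-1$. This is equation (3).

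*Proof of (iii).* Let $\operatorname{cl}$ denote clipping to $[-\tau',\tau']$, and put $\xi_i'=\operatorname{cl}(y_i)-f_i$. For $\tau'\ge1$, we have $|\xi_i'|\le|\xi_i|\wedge(\tau'+1)$. Hence Assumption 2(i) holds, and the mean of $\lfloor\tau\rfloor$ copies of $\xi_i'$ has variance $O(\tau'/\tau)\to0$. Moreover,
$$
|E\xi_i'-E\operatorname{cl}(\xi_i)|\le P(|\xi_i|>\tau'-1)\to0.
$$
Apply (12) with $\tau'$ in place of $\tau$, as Lemma 3 permits, and with $g$ equal to clipping at $\pm1$. By the symmetry of $\Pi$, we get $E\operatorname{cl}(\xi_i)\to0$ uniformly in $i$. So the $\xi_i'$ satisfy Assumption 2 with $Z=0$. ∎

### F Proof of Theorem 3

Under (a), Lemma 3 gives Assumption 2 with $Z=0$, so $\Phi=0$. Theorem 1 then yields (b) and the last statement.

Now assume (b). Take one observation per cell, $\rho_i=f_X=1$ and $f=1/2$. The $a_i=2\varepsilon_i/\tau$ are i.i.d., so we drop the index on $W_i$. Any sequence $\tau_n\to\infty$ can be realized along a subsequence of grid sizes: choose increasing $N_n$ with $\lambda=N_n/\tau_n\to\infty$, and set $\lambda=\sqrt N$ at the other sizes. All our results apply along such a subsequence.

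Let $\pi_N=N^{-d}\sum_i\bar\mu_i$, where $\bar\mu$ is the local average of $\hat\mu$. By (b), $\pi_N\to\delta_{1/2}$ in probability. Whenever (6) holds, apply Proposition 1 with $\varphi=0$, and Proposition 2 to the constant states $\delta_0$ and $\delta_1$. The minimality of $\hat\mu$ and (5) give
$$
\langle W^{c,B},\pi_N\rangle\le\min\{W(0),W(1)\}+\lambda+o_P(Np).
\tag{15}
$$

**Step 1: the tails are $O(1/x)$.** Suppose that $\vartheta(x)=xP(2|\varepsilon|>x)$ is unbounded. Choose $x_n\to\infty$ with $\vartheta(x_n)\to\infty$ and $\vartheta\le2\vartheta(x_n)$ on $[0,x_n]$. Put
$$
B=\max\{1,2\kappa\nu\},\qquad\tau=x_n/B,\qquad p=2\vartheta(x_n)/\tau=2B\,P(|a_i|>B).
$$
Then (6) holds, and $\lambda=o(Np)$.

Each $h_a^{c,B}$ is concave and so lies above its chord. If $|a|>B$, it exceeds its chord by at least $c\min\{t,1-t\}$. Hence
$$
W^{c,B}(t)\ge\min\{W^{c,B}(0),W^{c,B}(1)\}+\frac{cNp}{2B}\min\{t,1-t\}.
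$$
At $t\in\{0,1\}$, we have $W-W^{c,B}\le(\kappa\nu-c)Np/(c\wedge1)$. Insert both bounds in (15), let $N\to\infty$, and then let $c\uparrow\kappa\nu$. This gives
$$
\langle\min\{t,1-t\},\pi_N\rangle\to0\quad\text{in probability},
\tag{16}
$$
which contradicts $\pi_N\to\delta_{1/2}$.

The derivation of (16) did not use the form of $f$ or the divergence of $\lambda$. For stable errors of index $\alpha<1$, we have $\vartheta(x)\sim Cx^{1-\alpha}$, so it applies to every sequence $\tau\to\infty$. This proves the claim made after Theorem 3.

**Step 2: the truncated means are bounded.** By Step 1, (6) holds with $p=C/\tau$. Put $b(x)=E[\varepsilon;|\varepsilon|\le x]$, and fix $c<\kappa\nu\le B$. For $|a|\le c$, both $h_a$ and $h_a^{c,B}$ equal $a^+-at$. Both are bounded, and $NP(|a_i|>c\wedge2)=O(\lambda)$. So, uniformly in $t$, both $W(t)$ and $W^{c,B}(t)$ equal
$$
W(0)-2\lambda b(\tau)t+O(\lambda).
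$$
If $b(\tau)\to+\infty$ along some sequence, (15) forces $\pi_N\to\delta_1$. If $b(\tau)\to-\infty$, it forces $\pi_N\to\delta_0$. Both contradict (b), so $b(\cdot)$ is bounded.

**Step 3: every limit of the sample means is zero.** By truncation, Chebyshev's inequality and Step 1, the sample mean $\bar\varepsilon_n$ satisfies
$$
P\big(|\bar\varepsilon_n-b(xn)|>x\big)\le nP(|\varepsilon|>xn)+\frac{E[\varepsilon^2;|\varepsilon|\le xn]}{nx^2}\le\frac Cx .
$$
Together with Step 2, this shows that the sample means are tight. Let $Z$ be their limit along a subsequence, and let $\tau$ run through that subsequence. Then Assumption 2 holds.

Apply Theorem 1 and (b) to a constant surface $f=z\in(0,1)$. It follows that $z$ minimizes $(t-z)^2+\Phi(t)$. Since $\Phi$ is concave, every supergradient of $\Phi$ at $z$ must be zero. As $z$ is arbitrary, $\Phi$ is constant. By (2) with $q=0$,
$$
0=\Phi(1/2)-\frac{\Phi(0)+\Phi(1)}2=\int\big[\min\{|y|,\kappa\nu\}-\min\{|y|,\kappa\nu/2\}\big]\Pi(dy).
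$$
Thus $\Pi(|y|>\kappa\nu/2)=0$. This holds for every $\nu>0$, so $\Pi=0$. Then $\Phi(t)=-2bt$, which forces $b=0$. Hence $Z=0$, and (a) follows. ∎

*Proof of Remark 1.* Move all the mass of $\hat\mu_i$ to the endpoint where $s_{a_i}=0$. This affects at most $d+1$ of the $r_j$. By (4), (5) and minimality, $|a_i|\langle s_{a_i},\hat\mu_i\rangle\le C$. Hence $s_{a_i}(\hat u_i)\le2C/|a_i|$.

A nonempty open set contains at least $cN^d$ cells for large $N$. Since $\tau=O(N)$ and $\alpha<d$, we have $N^d\min_iP(|a_i|>x)\to\infty$ for every fixed $x$. By independence, the largest $|a_i|$ in that set tends to infinity in probability. ∎
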